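# One More String: Exact Incremental Diverse Sampling from Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-determinantal point process ($K$-DPP) over strings models a set of $K$ good and dissimilar answers, but users do not announce $K$. We show that this model can be served one string at a time, with no retraction and no approximation. Given an exact $K$-DPP sample, our algorithm `OneMore` adds a string so that the result is an exact $(K{+}1)$-DPP sample over the infinite set of all strings. It learns about the language model only by drawing from it, and it never knows the dual kernel or a normalizer. It needs bounded importance weights and a lower bound $\tau$ on the embedding mass outside the top $K$ principal directions. One step takes $O(K^2\tau^{-1}\log(2K/\tau))$ expected draws, in every embedding dimension. Every rule that extends a set from fresh draws needs $K/(4\tau)$ of them, so the dependence on $\tau$ is optimal up to a logarithm.

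## 1 Introduction

Few people decide in advance how many answers they want from a language model. They read one, ask for another, and stop when they have seen enough. Prada-Corral et al. (2026) model a diverse set of answers as a $K$-DPP over all strings. Their sampler, `PoolDPP`, selects from an importance-weighted pool of $N$ candidates and has KL error $O(1/N)$. It needs $K$ at the start, and running it again with $K+1$ returns a new set. Can we keep what the user has read and add one string, so that the first $K$ strings follow the target $K$-DPP *exactly, for every $K$*?

The obvious rule accepts a fresh string with probability equal to its squared distance from the span of the earlier embeddings. This is adaptive sampling (Deshpande and Vempala, 2006), and it has the wrong law. Take three orthogonal strings with probabilities $\frac12,\frac14,\frac14$. The $2$-DPP gives the rare pair probability $\frac15$, and the rule gives it $\frac16$.

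On a finite base set, a correct rule exists, because consecutive $K$-DPPs are stochastically ordered (Feder and Mihail, 1992; Borcea et al., 2009).[^1] However, even an efficient finite rule would leave our question open. Our base set is infinite and is seen only through samples, and a rule applied to a pool inherits the pool's bias. In fact, no bounded number of draws suffices. The output probabilities would then be polynomials in the string probabilities $q_i$, whereas the three-string example requires $q_1q_2/(q_1q_2+q_1q_3+q_2q_3)$.

Earlier samplers that avoid reading the whole base set fix the size in advance. Dereziński et al. (2022) sample exactly from oracle access when the size is at least the dimension. Calandriello et al. (2020) sample finite $K$-DPPs exactly. Anari and Dereziński (2020) and Anari et al. (2022) sample approximately by resampling within fresh pools. None of these methods extends a set that has already been shown.

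We propose `OneMore`, an exact extension rule that needs only sample access. It rests on a robust form of the stochastic ordering: in a rich pool, the $K$-DPP stays below the $(K{+}1)$-DPP even if the latter may also choose an arbitrary outside string. When a recursive call supplies that string, the pool's bias cancels. The pools that are not rich leave a small error, which we remove with Bernoulli factories (Keane and O'Brien, 1994). Theorem 4.4 gives exactness and the cost, and Theorem 4.5 gives the lower bound.

[^1]: Lyons (2014, §2.4) and Møller and O'Reilly (2021) ask for explicit constructions of closely related couplings.

## 2 Determinantal Point Processes over Strings

Each string $y\in\Sigma^*$ has a **quality** $\kappa(y)\ge0$ and a unit **embedding** $\phi(y)\in\mathbb R^D$. We draw strings from a **proposal** $q$ with $\kappa\le w_{\max}\,q$, and each draw comes with its vector
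$$v(y):=\sqrt{\frac{\kappa(y)}{w_{\max}\,q(y)}}\;\phi(y),\qquad \|v(y)\|\le1 .$$
For a language model $p$ and $\kappa=p^{1/T}$ with $T\le1$, we may take $q=p$ and $w_{\max}=1$. At $T=1$, this gives $v=\phi$. Running times assume exact real arithmetic, including eigendecompositions.

**The targets.** Let $d(S)\in[0,1]$ be the Gram determinant of the vectors of $S$, with $d(\emptyset)=1$. The **residual** $r(y\mid S)$ is the squared distance from $v(y)$ to their span, so $d(S+y)=d(S)\,r(y\mid S)$. The **target $j$-DPP** $P_j$ is the law of the set of entries of a tuple $x$ drawn with probability
$$d(x)\,q^{\otimes j}(x)/\zeta_j,\qquad \zeta_j:=\mathbb E_{q^{\otimes j}}[d].$$
This is the target of Prada-Corral et al. (2026). We fix the current size $K\ge0$ and write $k:=K+1$ throughout.

**The spectral tail.** Let $C:=\mathbb E_q[vv^\top]$. Its **tail** $\tau_K$ is the sum of all but its $K$ largest eigenvalues, or equivalently $\min_{\dim U=K}\mathbb E_q[\operatorname{dist}(v,U)^2]$. The law $P_k$ exists exactly when $\tau_K>0$. We assume that we are given a number $\tau$ with $0<\tau\le\tau_K$. For $|S|\le K$, it follows that
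$$\bar r(S):=\mathbb E_{y\sim q}[r(y\mid S)]\ge\tau,\qquad\text{and hence}\qquad \zeta_k\ge\tau\zeta_K,\quad \zeta_k\ge\tau^k. \tag{1}$$

**Pools.** A **pool** $A$ is a finite list of strings, and its subsets are sets of positions. We write $Z_j(A):=\sum_{R\subseteq A,\,|R|=j}d(R)$ and $P_j^A(R):=d(R)/Z_j(A)$. The pool's tail is
$$\operatorname{tail}(A):=\min_{\dim U=K}\ \sum_{y\in A}\operatorname{dist}(v(y),U)^2 .$$
It is nonnegative and superadditive over disjoint unions, and deleting a string lowers it by at most $1$.

## 3 Incremental Inference

**Extension within a pool.** A **tilt** is a weight function on $K$-sets of the form
$$a(R)=d(R)\Big(1-\sum_i\beta_i\,r(z_i\mid R)\Big),\qquad \beta_i\ge0,\quad \sum_i\beta_i\le\frac1{3k}, \tag{2}$$
where the finitely many strings $z_i$ need not lie in the pool. A tilt describes a $K$-DPP sample that was offered the $z_i$ and declined them. Algorithm 1 extends such a sample.

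> **Algorithm 1.** `Pin`$(A,a,S)$
>
> 1. Let $\mu\propto a$ be a law on the $K$-subsets of $A$, and let $\nu:=P_k^A$.
> 2. Let $p_f$ and $p'_f$ be the inclusion probabilities of position $f$ under $\mu$ and $\nu$. Put $F:=\{f:0<p'_f<1\}$.
> 3. If $F$ is empty, then $\nu$ is a point mass at some $S'$. Return the element of $S'\setminus S$.
> 4. If $p_f=p_f'$ for some $f\in F$, take the first such $f$. Otherwise, draw $f\in F$ with probability proportional to $p'_f(1-p'_f)/(p'_f-p_f)$.
> 5. Condition both $\mu$ and $\nu$ to agree with $S$ at position $f$. Go to line 2.

**Extension over all strings.** Set
$$n:=\lceil 64k/\tau\rceil,\qquad \ell:=\lceil 13k\log_2(2k/\tau)\rceil,\qquad N:=2\ell n+1 .$$
Algorithm 2 takes a $K$-set $S$ with $d(S)>0$. Its subroutine `Repair`$(S,u)$, specified in App. A.3, almost always returns $u$.

> **Algorithm 2.** `OneMore`$(S)$
>
> 1. Draw $X=(X_1,\dots,X_N)$ i.i.d. from $q$. Shuffle $S$ and $X$ uniformly into a pool $A$.
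> 2. Draw $S_0\sim P_K^A$. The call is **thin** if $\operatorname{tail}(A\setminus S_0)<6k^2$.
> 3. Toss a fair coin. On heads, with probability $r(X_1\mid S)/(6k)$, return `Repair`$(S,X_1)$.
> 4. If the call is thin, return $y$ with probability $q(y)\,r(y\mid S)/\bar r(S)$, by rejection sampling.
> 5. On heads, return `Pin`$(A,a_1,S)$, where $a_1(R):=d(R)\big(1-\frac1{6kN}\sum_{y\in A}r(y\mid R)\big)$.
> 6. On tails, let $z:=$ `OneMore`$(S_0)$ and $\gamma:=Z_K(A)/Z_k(A+z)$.
> 7. With probability $2\gamma\,r(z\mid S)$, return $z$. Otherwise, return `Pin`$(A,a_2,S)$, where $a_2(R):=d(R)\big(1-2\gamma\,r(z\mid R)\big)$.

**Why the bias cancels.** Resampling within a pool is unbiased when the pool is an exact sample plus i.i.d. strings (Dereziński et al., 2022; Anari and Dereziński, 2020). Our pool $A$ has this form for size $K$, but we need it for size $k$. If the recursive call is exact, then $A+z$ has the required form, and Algorithm 2 extends $S$ to a sample from $P_k^{A+z}$. On heads, it does so without looking at $z$. The recursion therefore stops, as in coupling from the past (Propp and Wilson, 1996; Murdoch and Green, 1998).

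## 4 Algorithm Analysis

**Room in the ordering.** The first result says how much the lower law may be perturbed. The budget $1/(3k)$ in Eq. (2) depends on neither the pool size nor the dimension.

**Proposition 4.1 (Tilted samples extend).** *Let $Z_k(A)>0$ and let $a$ be a tilt. For every $K$-subset $S$ of $A$ with $d(S)>0$, `Pin` runs in polynomial time and returns $y$ with $d(S+y)>0$. If $S$ is drawn proportionally to $a$, then $S+y\sim P_k^A$.*

▶ Proof in App. A.1.

**Thin calls.** A **block** is a list of $n$ i.i.d. draws from $q$. It is **weak** if its tail is below $k$.

**Lemma 4.2 (Weak blocks are rare).** *A block is weak with probability at most $1/16$.*

▶ Proof in App. A.2.

Thin calls cannot simply be redrawn, because their probability depends on the input. To describe their effect, let $x=(S,y)$ be a $k$-tuple with $d(x)>0$, and define three probabilities.

- $b_0(x)$ is the probability that $\operatorname{tail}(A'\setminus S')<6k^2$, where $A'$ consists of $x$ and $N$ fresh draws $X$, and $S'\sim P_k^{A'}$.
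- $b_1(S,y)$ is the probability that `OneMore`$(S)$ is thin, given $X_1=y$.
- $b_2(S)$ is the probability that `OneMore`$(S)$ returns at line 4.

Put
$$h^+(x):=\frac{\zeta_K}{\zeta_k}\,b_0(x),\qquad h^-(x):=\frac{b_1(S,y)}{12k}+\frac{b_2(S)}{\bar r(S)},\qquad H^\pm(x):=\frac{d(x)\,h^\pm(x)\,q^{\otimes k}(x)}{\zeta_K}. \tag{3}$$
We view $H^\pm$ as measures on $k$-sets. Without `Repair`, thin calls on input $S\sim P_K$ contribute $H^-$ to the output law. Exactness requires them to contribute $H^+$. We cannot compute either measure, but we can move mass from one to the other.

**Proposition 4.3 (Exact repair).** *Whenever $d(S+u)>0$, `Repair`$(S,u)$ returns $y$ with $d(S+y)>0$, using $O(N)$ draws and polynomial time in expectation. If $(S,u)$ is weighted by $d(S+u)\,q^{\otimes k}(S,u)/(12k\zeta_K)$, then the measure of $S+y$ minus the measure of $S+u$ equals $H^+-H^-$.*

▶ Proof in App. A.3.

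**Exactness and cost.** These pieces give the main result.

**Theorem 4.4 (Exact extension from samples).** *Let $0<\tau\le\tau_K$. If $S\sim P_K$, then $S+$ `OneMore`$(S)\sim P_{K+1}$. On every input with $d(S)>0$, the expected number of draws from $q$ is*
$$O\!\left(\frac{k^2}{\tau}\log\frac{2k}{\tau}\right),$$
*with an absolute constant, and the expected running time is polynomial in $k$, $1/\tau$ and $D$.*

▶ Proof in App. A.4.

Starting from the empty set, repeated calls thus produce strings $y_1,y_2,\dots$ with $\{y_1,\dots,y_K\}\sim P_K$ for every $K$ reached. The only state between calls is the set already shown.

**A lower bound.** An **extension rule** receives $S$, makes i.i.d. draws from an unknown $q$, stops almost surely, and returns a string. It is **$\tau$-exact** if it turns $P_K$ into $P_{K+1}$ for every $q$ with $\tau_K\ge\tau$.

**Theorem 4.5 (The price of exactness).** *Let $K\ge1$ and $\tau\le1/4$. Take $2K+3$ strings with orthonormal embeddings, and let $\kappa=q$. There is a $q$ with $\tau_K\ge\tau$ for which every $\tau$-exact extension rule makes at least $K/(4\tau)$ expected draws on input $S\sim P_K$.*

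▶ Proof in App. A.5.

Adaptive sampling makes at most $1/\tau$ expected draws. Relative to this, exactness costs a factor between $\Omega(K)$ and $O(K^2\log(2K/\tau))$.

**Scope.** Nothing in the proofs is specific to strings. For a finite positive semidefinite kernel, take $q$ proportional to its diagonal. Then $\tau_K$ is the relative trace error of the best rank-$K$ approximation. Once the diagonal has been read, the bound on the number of items that `OneMore` inspects does not depend on the size of the kernel.

## 5 Conclusion

The $K$-DPPs of a language model are the prefixes of a single random sequence, and that sequence can be generated exactly from samples of the model. A user may stop after any fixed number of answers and hold an exact sample of that size.

**Limitations.** Our bounds differ by a factor of order $K\log(2K/\tau)$. The lower bound does not cover rules that reuse draws between steps or read string probabilities. The constants are large, and we report no experiments. For $T<1$, the tail $\tau_K$ can be exponentially small in the string length. Finally, exactness needs a valid $\tau$: an independent pilot estimate that fails with probability $\delta$ guarantees only total variation error at most $\delta$.

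## A Deferred Proofs

We use the following standard **exchangeability** property. Shuffle $S\sim P_j$ and $N$ independent draws into a pool $A$, and let $I$ be the positions of $S$. The pair $(A,I)$ has probability
$$d(A_I)\,q^{\otimes(N+j)}(A)\Big/\Big(\zeta_j\tbinom{N+j}{j}\Big),$$
so $I\sim P_j^A$ given $A$. If $S_0$ is a second, conditionally independent draw from $P_j^A$, then $(A,S,S_0)$ and $(A,S_0,S)$ have the same law. In particular, $S_0\sim P_j$, and $A\setminus S_0$ consists of $N$ i.i.d. draws independent of $S_0$.

### A.1 Proof of Proposition 4.1

Steps 1–3 show that $p_f\le p'_f$ throughout the algorithm. The identity in step 2 is the one that Prada-Corral et al. (2026) use to prove negative correlation. They need only its sign, and we need its size. Steps 4–5 run the induction of Feder and Mihail (1992) as a martingale of measures, in the manner of Chen and Eldan (2022).

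1. *Reduction.* Condition on including the positions $I$ and excluding the positions $O$, and suppose that both laws give this event positive mass. Fix $f\notin I\cup O$. Put $V:=A\setminus(I\cup O\cup\{f\})$ and $j:=k-|I|\ge1$.

   Project all vectors, including those of the $z_i$, orthogonally to the span of $I$. This replaces $d(I\cup R)$ by $d(I\cup R)/d(I)$ and does not increase norms. Write $t$ and $s_i$ for the projected vectors of $f$ and $z_i$. Add a coordinate $0$ on which all vectors vanish, with unit vector $s_*$. With $R$ ranging over subsets of $V$, define
   $$W:=\sum_{|R|=j}d(R),\qquad W(s):=\sum_{|R|=j-1}d(R+s),\qquad W(s,t):=\sum_{|R|=j-2}d(R+s+t).$$
   Under $\nu$, omitting and including $f$ have weights $W$ and $W(t)$. Since $d(R+s_*)=d(R)$, the corresponding weights under $\mu$ are
   $$W(s_*)-\sum_i\beta_iW(s_i)\qquad\text{and}\qquad W(s_*,t)-\sum_i\beta_iW(s_i,t).$$
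   Cross-multiplying, $p_f\le p'_f$ is equivalent to
   $$\Delta(s_*)\ge\sum_i\beta_i\Delta(s_i),\qquad\text{where }\ \Delta(s):=W(s)W(t)-W\cdot W(s,t). \tag{4}$$

2. *A sum of squares.* Choose the other coordinates so that $\sum_{y\in V}v(y)v(y)^\top=\operatorname{diag}(\eta)$, with $\eta_0=0$. Let $e_i$ be the elementary symmetric polynomials, with $e_{-1}=0$. Put $g_c:=e_{j-1}(\eta_{-c})$, where $\eta_{-c}$ omits coordinate $c$. Comparing coefficients of $\lambda^j$ in $\det\big(\mathrm{Id}+\lambda(\operatorname{diag}(\eta)+\alpha ss^\top+\alpha'tt^\top)\big)$ gives
   $$W=e_j(\eta),\qquad W(s)=\sum_c s_c^2g_c,\qquad W(s,t)=\sum_{c<c'}(s_ct_{c'}-s_{c'}t_c)^2\,e_{j-2}(\eta_{-cc'}).$$
   By Lagrange's identity,
   $$\Delta(s)=\Big(\sum_c s_ct_cg_c\Big)^2+\sum_{c<c'}(s_ct_{c'}-s_{c'}t_c)^2\,\Gamma_{cc'},\qquad \Gamma_{cc'}:=g_cg_{c'}-W e_{j-2}(\eta_{-cc'}).$$
   Expanding in $\eta_c$ and $\eta_{c'}$ shows that $\Gamma_{cc'}=(e_{j-1}^2-e_je_{j-2})(\eta_{-cc'})$.

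3. *Comparison.* For nonnegative arguments, Newton's inequality implies $e_je_{j-2}\le\frac{j-1}{j}e_{j-1}^2$. Since $\eta_0=0$, we obtain
   $$0\le\Gamma_{cc'}\le e_{j-1}(\eta_{-cc'})^2\le\min(g_c^2,g_{c'}^2),\qquad \Gamma_{0c}\ge g_c^2/j .$$
   Let $Q:=\sum_c t_c^2g_c^2$. Since $t_0=0$, we have $\Delta(s_*)=\sum_{c\ge1}t_c^2\Gamma_{0c}\ge Q/k$. For $\|s\|\le1$, Cauchy–Schwarz gives
   $$\Delta(s)\le Q+2\sum_{c\ne c'}s_c^2t_{c'}^2g_{c'}^2\le3Q .$$
   As $\sum_i\beta_i\le1/(3k)$, this proves Eq. (4).

4. *Termination.* Every conditioning is legal. For $\mu$, the event contains $S$, and $a(S)\ge\frac23d(S)>0$. For $\nu$, we have $0<p'_f<1$. No position is chosen twice, so there are at most $|A|$ rounds.

   At the end, $d(S')>0$. Each $f\notin S'$ has $p_f\le p'_f=0$, and so $f\notin S$. Thus $S\subset S'$. Every required weight is a linear combination of sums of principal minors. These sums are coefficients of characteristic polynomials of projected Gram matrices, so each round takes polynomial time.

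5. *The output law.* Suppose that $S$ is drawn proportionally to $a$. Line 4 uses only the revealed positions, so $S$ follows the current $\mu$ given the history. If $f$ is chosen, the expected next value of $\nu(R)$ is therefore
   $$\nu(R)\left[\frac{p_f\,\mathbf 1\{f\in R\}}{p'_f}+\frac{(1-p_f)\,\mathbf 1\{f\notin R\}}{1-p'_f}\right]=\nu(R)\left[1-\frac{p'_f-p_f}{p'_f(1-p'_f)}\big(\mathbf 1\{f\in R\}-p'_f\big)\right].$$
   If $p_f=p'_f$, this equals $\nu(R)$. Otherwise, averaging over line 4 turns the correction into a multiple of $\sum_{f\in F}(\mathbf 1\{f\in R\}-p'_f)$. On the support of $\nu$, the positions outside $F$ contribute zero, so this sum equals $k-k=0$. Hence $\nu$ is a martingale that starts at $P_k^A$ and ends at the point mass on $S'$. It follows that $S'\sim P_k^A$. ∎

### A.2 Proof of Lemma 4.2

The cancellation of the dimension below is modeled on regret bounds for online PCA (Warmuth and Kuzmin, 2008). We use the following inequality for independent bounded symmetric matrices (Tropp, 2012, Lemma 3.4):
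$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb E e^{Y_i}\Big).$$

1. *Mean.* Let $v_1,\dots,v_n$ be the block's vectors and let $m$ be its expected tail. Put $\chi:=1-1/e$ and $B:=\chi nC-\sum_iv_iv_i^\top$. Since $e^{-s}\le1-\chi s$ on $[0,1]$,
   $$\log\mathbb E e^{-vv^\top}\preceq\mathbb E e^{-vv^\top}-\mathrm{Id}\preceq-\chi C .$$
   Treating $\chi nC$ as one more summand gives $\mathbb E\operatorname{tr}e^B\le D$.

   Let $\Pi$ project onto the orthogonal complement of the subspace that attains the block's tail. Put $\rho:=\operatorname{tr}(\Pi C)\ge\tau$. From $B\preceq e^B-\mathrm{Id}$ and $\operatorname{tr}\Pi=D-K$,
   $$\chi n\rho-\operatorname{tail}=\operatorname{tr}(\Pi B)\le\operatorname{tr}e^B-(D-K).$$
   Taking expectations gives $\chi n\,\mathbb E\rho\le m+K$. Since $n\tau\ge64k$, we conclude that $m\ge39k$, and then that $n\,\mathbb E\rho\le2m$.

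2. *Variance.* Replacing $v_i$ by an independent copy $v_i'$ raises the tail by at most $\|\Pi v'_i\|^2\le1$. The one-sided Efron–Stein inequality thus bounds the variance by $\sum_i\mathbb E\|\Pi v_i'\|^4\le n\,\mathbb E\rho\le2m$. By Chebyshev's inequality, the block is weak with probability at most $2m/(m-k)^2\le78/38^2<1/16$. ∎

### A.3 Proof of Proposition 4.3

We route the correction along canonical paths (Jerrum and Sinclair, 1989). An **$\alpha$-coin** is a procedure that shows heads with probability $\alpha$, independently on each use. The value of $\alpha$ need not be known. We use one external result.

> **Linear Bernoulli factory** (Huber, 2016). For $c>1$ and $\varepsilon\in(0,1)$, there is an algorithm that turns any $\alpha$-coin with $c\alpha\le1-\varepsilon$ into a $c\alpha$-coin, using at most $9.5\,c/\varepsilon$ flips in expectation.

When a flip itself has random cost, the expected costs multiply, by Wald's identity.

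1. *The masses agree.* The mass of $H^-$ is the probability that a call on input $S\sim P_K$ is thin. The mass of $H^+$ is $\mathbb E_{P_k}[b_0]$. By exchangeability at sizes $K$ and $k$, both equal $\Pr[\operatorname{tail}(X)<6k^2]$.

2. *Reference tuples.* Let $\mathcal G$ be the set of $k$-tuples whose Gram matrix has least eigenvalue at least $\tau/(2k)$. Put $\pi:=q^{\otimes k}(\mathcal G)$. The inverse Gram matrix of a tuple $\xi$ has trace $\sum_id(\xi_{-i})/d(\xi)$. Under $P_k$, this trace has mean at most $k\zeta_K/\zeta_k\le k/\tau$. Markov's inequality gives $P_k(\mathcal G)\ge\frac12$. Since $d\le1$,
   $$\pi\ge\zeta_k/2\ge\tau^k/2. \tag{5}$$

3. *Paths.* Let $x$ be a $k$-tuple with $d(x)>0$, let $\xi\in\mathcal G$, and regard $(x,\xi)$ as $2k$ slots. Let $I_0$ be the slots of $x$. For $i=1,\dots,k$, obtain $R_i$ from $I_{i-1}$ by removing the slot of $x_i$. Obtain $I_i$ from $R_i$ by adding the first slot of $\xi$ that maximizes $r(\cdot\mid R_i)$.

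   The span of $\xi$ has dimension $k>|R_i|$, so it contains a unit vector $s$ orthogonal to the vectors of $R_i$. Hence
   $$\sum_j r(\xi_j\mid R_i)\ge\sum_j\langle v(\xi_j),s\rangle^2\ge\frac{\tau}{2k}.$$
   The added slot therefore has residual at least $\tau/(2k^2)$, and in particular it is new. Thus $I_k$ consists of the slots of $\xi$. Since $d(R_i)\ge d(I_{i-1})$,
   $$d(I_i)\ge\big(\tau/2k^2\big)^k\,d(x)\qquad\text{for all } i. \tag{6}$$

4. *The procedure.*

   > **Algorithm 3.** `Repair`$(S,u)$
   >
   > 1. Draw $k$ fresh strings. Assign them, the members of $S$, and $u$ uniformly at random to the $2k$ slots of $(x,\xi)$. Draw a uniform sign $\sigma\in\{+,-\}$.
   > 2. If $d(x)=0$ or $\xi\notin\mathcal G$, return $u$. Otherwise, build the path. Direct its edge $i$ from $I_{i-1}$ to $I_i$ if $\sigma=-$, and in reverse if $\sigma=+$.
   > 3. Look for an edge $i$ such that $S$ occupies $R_i$ and $S+u$ occupies the edge's source. If there is none, return $u$. Otherwise, let $S+y$ be the edge's destination.
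   > 4. Return $y$ with probability $\displaystyle\theta:=24k^2\binom{2k}{k}\frac{d(x)\,h^\sigma(x)}{d(S+u)\,\pi}$, and return $u$ otherwise.

   At most one edge matches, because $I_i$ has exactly $i$ slots of $\xi$. By Eq. (6), $d(S+y)>0$. Steps 6–8 construct a $\theta$-coin, which also shows that $\theta\le1$.

5. *The flow.* There are $k\binom{2k}{k}$ ways to choose the set of slots of $S$ and the slot of $u$. So for fixed $(x,\xi,\sigma,i)$, the event that edge $i$ matches has weight
   $$\frac{d(S+u)}{12k\zeta_K}\cdot\frac{q^{\otimes 2k}(x,\xi)}{2k\binom{2k}{k}} .$$
   Multiplying by $\theta$, the mass moved along the edge is $H^\sigma(x)\,q^{\otimes k}(\xi)/\pi$. This does not depend on $i$, so the changes at the inner sets of each path cancel. The sign $-$ therefore moves $H^-$ to the law $q^{\otimes k}(\cdot\mid\mathcal G)$, and the sign $+$ moves mass from that law to $H^+$. By step 1, the two changes on $\mathcal G$ cancel, which leaves $H^+-H^-$.

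6. *Dividing coins.* Given coins with $\alpha\le\alpha'/3$ and $\alpha'>0$, we make an $(\alpha/\alpha')$-coin with $O(1/\alpha')$ expected flips. First run a Bernoulli race (Dughmi et al., 2017): flip a uniformly chosen one of the two coins, and repeat until one shows heads. This takes $2/(\alpha+\alpha')$ expected flips, and the first coin wins with probability $\psi:=\alpha/(\alpha+\alpha')\le\frac14$.

   Next, draw $J\ge1$ with $\Pr[J=j]=2^{-j}$. Use the linear factory to flip $J$ independent $2\psi$-coins. They are all heads with probability $\sum_{j\ge1}\psi^j=\alpha/\alpha'$.

   Coins for $\zeta_K$, $\zeta_k$, $\bar r(S)$ and $\pi$ each take at most $k$ draws. By Eqs. (1) and (5), we obtain coins for
   $$\frac{\tau\zeta_K}{6\zeta_k},\qquad\frac{\tau}{3\bar r(S)},\qquad\frac{\tau^k}{6\pi},$$
   each with $O(k\tau^{-k})$ expected draws.

7. *Amplifying rare coins.* For $b\in\{b_0,b_1,b_2\}$, we make a $2^\ell b$-coin with $O(N)$ expected draws. Applying the linear factory directly would cost exponentially many flips, so we amplify block by block.

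   Split $X_2,\dots,X_N$ into $2\ell$ blocks. Let $\omega$ be the number of weak blocks, and let $\epsilon\le\frac1{16}$ be the probability that a block is weak. Each $b$ is the probability of an event $E$ that we can simulate in polynomial time given $X$, with $X_1$ held fixed in the case of $b_1$.

   On $E$, deleting at most $k$ strings from $X$ leaves a tail below $6k^2$, so $\operatorname{tail}(X)<7k^2$. By superadditivity, fewer than $7k\le\ell$ blocks are not weak. Thus $\omega\ge\ell$ on $E$. Summing over the $\ell$-subsets of weak blocks gives
   $$2^\ell b=\frac{\binom{2\ell}{\ell}}{4^\ell}\cdot(8\epsilon)^\ell\cdot\mathbb E^*\!\left[\mathbf 1_E\Big/\binom{\omega}{\ell}\right],$$
   where $\mathbb E^*$ conditions a uniformly chosen set of $\ell$ blocks to be weak. (If $\epsilon=0$, both sides vanish.)

   The first factor is a known probability. The second comes from $\ell$ uses of the linear factory, with $O(\ell n)$ expected draws. Only if both show heads do we simulate the third, drawing the weak blocks by rejection. This last stage contributes at most $(8\epsilon)^\ell(\ell n/\epsilon+N)\le8\ell n+N$ expected draws.

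8. *The $\theta$-coin.* Factor
   $$\theta=\theta_0\cdot\frac{\tau^k}{6\pi}\cdot\frac{\tau2^\ell h^\sigma(x)}{6},\qquad \theta_0:=864k^2\binom{2k}{k}\frac{d(x)}{d(S+u)}\,\tau^{-k-1}2^{-\ell}.$$
   Steps 6 and 7 give a coin for the last factor, because
   $$\frac{\tau2^\ell h^+}{6}=\frac{\tau\zeta_K}{6\zeta_k}\cdot2^\ell b_0,\qquad \frac{\tau2^\ell h^-}{6}=\frac12\cdot\frac{\tau}{36k}\cdot2^\ell b_1+\frac12\cdot\frac{\tau}{3\bar r(S)}\cdot2^\ell b_2 .$$
   The number $\theta_0$ is computable. By Eq. (6) and $2^\ell\ge(2k/\tau)^{13k}$,
   $$\theta_0\le864k^2(8k^2)^k\,\tau^{-2k-1}2^{-\ell}\le\tau^k .$$
   We flip the $\theta_0$-coin first, and flip the others only on heads. The expected number of draws is then $k+\tau^k\cdot O(k\tau^{-k}+N)=O(N)$, and the expected time is polynomial. ∎

### A.4 Proof of Theorem 4.4

1. *The algorithm is well defined.* Counting each $k$-subset once for each of its members gives
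   $$kZ_k(A)=\sum_{|R|=K}d(R)\sum_{y\in A}r(y\mid R)\ge Z_K(A)\operatorname{tail}(A).$$
   In a call that is not thin, $\operatorname{tail}(A)\ge6k^2$. Hence $Z_k(A)>0$ and $2\gamma\le1/(3k)$, so $a_2$ is a tilt. The coefficients of $a_1$ sum to $(N+K)/(6kN)\le1/(3k)$, so it is a tilt too. Every returned string $y$ satisfies $d(S+y)>0$.

2. *Cost.* Line 1 makes $N$ draws. In expectation, `Repair` makes $O(N)$ and line 4 makes at most $1/\tau$. These bounds hold for every input, and a call recurses with probability at most $\frac12$. The algorithm thus stops almost surely, after $O(N)$ draws and polynomial time in expectation.

3. *Calls that are not thin.* Let $S\sim P_K$, and let $\nu$ be the law of $S+$ `OneMore`$(S)$. For the analysis, generate $z=$ `OneMore`$(S_0)$ even when the top-level call does not use it. Define the **provisional set** as the extended set obtained when the top-level `Repair`$(S,X_1)$ is replaced by $X_1$. Recursive calls are left unchanged.

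   Condition on $(A,S_0,z)$, and suppose that the call is not thin. Then $S\sim P_K^A$, the position of $X_1$ is uniform in $A\setminus S$, and the coin is independent of both.

   - On heads, line 3 produces a given $k$-subset $R$ of $A$ with probability
     $$\sum_{y\in R}\frac{d(R-y)}{Z_K(A)}\cdot\frac{r(y\mid R-y)}{6kN}=\frac{d(R)}{6NZ_K(A)},$$
     which is proportional to $d(R)$. Given that line 3 does not return, the law of $S$ is proportional to $a_1$, and Proposition 4.1 yields $P_k^A$. So heads yields $P_k^A$.
   - On tails, line 7 produces $S+z$ with probability $2\gamma\,d(S+z)/Z_K(A)$. Given that it declines $z$, the law of $S$ is proportional to $a_2$, and Proposition 4.1 again yields $P_k^A$.

   Averaging over the coin, each $k$-subset $R$ of $A+z$ that contains the position of $z$ has probability $d(R)/Z_k(A+z)$. The other subsets share the remaining mass in proportion to $d$. The provisional set therefore has conditional law $P_k^{A+z}$.

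4. *An equation for $\nu$.* Define a substochastic kernel on $k$-sets by
   $$M(S',\cdot):=\mathbb E_X\big[\mathbf 1\{\operatorname{tail}(X)\ge6k^2\}\,P_k^{S'\cup X}\big].$$
   By exchangeability, $S_0\sim P_K$, so $S_0+z\sim\nu$. Moreover, $A\setminus S_0$ is an i.i.d. list independent of $S_0+z$. By step 3, the calls that are not thin contribute $\nu M$ to the law of the provisional set. Thin calls contribute $H^-$: the two terms of $h^-$ in Eq. (3) come from lines 3 and 4.

   Line 3 invokes `Repair` on $(S,u)$ with probability $P_K(S)\,q(u)\,r(u\mid S)/(12k)$. This is the weighting in Proposition 4.3, so
   $$\nu=\nu M+H^-+(H^+-H^-)=\nu M+H^+. \tag{7}$$

5. *The target solves the same equation.* Draw $S'\sim P_k$, add $N$ fresh draws $X$ to form $A'$, and draw $S''\sim P_k^{A'}$. Then $S''\sim P_k$. The event $\operatorname{tail}(A'\setminus S')\ge6k^2$ contributes $P_kM$ to this law. Exchanging $S'$ and $S''$ shows that its complement contributes $b_0P_k=H^+$. Hence
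   $$P_k=P_kM+H^+. \tag{8}$$

6. *Uniqueness.* Since $Z_k(S'\cup X)\le\binom{N+k}{k}$, every row of $M$ dominates the measure
   $$M_0:=\binom{N+k}{k}^{-1}\,\mathbb E_X\big[\mathbf 1\{\operatorname{tail}(X)\ge6k^2\}\,Z_k(X)\,P_k^X\big].$$
   Its mass $|M_0|$ is positive: with positive probability no block of $X$ is weak, and then $\operatorname{tail}(X)\ge2\ell k\ge6k^2$ and $Z_k(X)>0$. The signed measure $\nu-P_k$ has total mass zero, so Eqs. (7) and (8) give
   $$\|\nu-P_k\|_1=\|(\nu-P_k)(M-M_0)\|_1\le(1-|M_0|)\,\|\nu-P_k\|_1 .$$
   Therefore $\nu=P_k$. ∎

### A.5 Proof of Theorem 4.5

Let $q$ give mass $1-2\tau$ to one **heavy** string and mass $m:=\tau/k$ to each of $2k$ **light** strings. Then $\tau_K=(k+2)m>\tau$. Run a $\tau$-exact rule on $S\sim P_K$, and let $L$ be its number of draws. We may assume that $\mathbb E L<\infty$.

Fix a light string $y$, and let $E_y$ be the event that the rule returns it. Let $p$ and $p'$ be its inclusion probabilities under $P_K$ and $P_k$. Exactness implies that $y\notin S$ on $E_y$, and that $\Pr[E_y]=p'-p$.

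1. *The rule draws what it returns.* Suppose that, with positive probability, the rule returns $y$ without drawing it. Move the mass of $y$ to the heavy string. The new proposal has $\tau_K=(k+1)m\ge\tau$, and every possible input and finite sequence of draws that avoid $y$ remain possible. The rule then returns a string of probability zero, which contradicts exactness. So $y$ is drawn at least once on $E_y$.

2. *A perturbation.* For small $s>0$, multiply $q(y)$ by $1+s$ and renormalize. The condition $\tau_K\ge\tau$ still holds. By exactness, the new probability of $E_y$ is
   $$\frac{(1+s)p'}{1+sp'}-\frac{(1+s)p}{1+sp}=\frac{(1+s)\Pr[E_y]}{(1+sp)(1+sp')}. \tag{9}$$
   On $E_y$, the likelihood ratio of the input is $1/(1+sp)$. By step 1, the likelihood ratio of the draws is at least $(1+s)(1+ms)^{-L}\ge(1+s)(1-msL)$. So the quantity in Eq. (9) is at least
   $$\frac{1+s}{1+sp}\Big(\Pr[E_y]-ms\,\mathbb E[L\mathbf 1_{E_y}]\Big).$$
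   Rearranging and letting $s\to0$ gives $\mathbb E[L\mathbf 1_{E_y}]\ge p'\Pr[E_y]/m$.

3. *Summing.* Every $k$-set has at least $K$ light members, so $p'\ge K/(2k)$ by symmetry. The returned string is light whenever $S$ contains the heavy string. The odds of the latter event are
   $$\frac{(1-2\tau)\binom{2k}{K-1}}{m\binom{2k}{K}}=\frac{1-2\tau}{\tau}\cdot\frac{Kk}{k+2}\ge1 .$$
   Hence $\sum_y\Pr[E_y]\ge\frac12$, where the sum is over the light strings. Summing the bound of step 2 gives
   $$\mathbb E L\ge\frac{K}{2k}\cdot\frac{k}{\tau}\cdot\frac12=\frac{K}{4\tau}.\qquad∎$$
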